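# A short proof of the exponential bound for histogram regression with incomplete covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the exponential $L_1$ bound of Han and Mojirsheibani (2021) for inverse-weighted histogram regression with covariates missing at random. As printed, their theorem is false, and we give a counterexample. Their proof relies on a positivity property that does not follow from their assumptions. We prove their bound, for the same estimator, under a weaker form of that property and without their smoothness assumptions. Positivity can be dropped if the estimated selection probabilities are truncated from below. The same method gives their bound for least-squares weights, with no change of hypotheses, and the consistency of the associated classifiers.

**Keywords** Histogram, missing covariates, inverse weighting, exponential bound, classification.

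## 1 Introduction

This article concerns histogram regression when part of the covariate vector is missing at random. For complete data, exponential $L_1$ bounds go back to Devroye and Györfi (1983); see also Györfi et al. (2002, Ch. 23). For incomplete data, the weighting method of Horvitz and Thompson (1952) was applied to density and regression estimation by Mojirsheibani et al. (2017), and to responses missing not at random by Mojirsheibani et al. (2022), who also consider truncated weights. The work closest to ours is Han and Mojirsheibani (2021), henceforth HM. Their main result, Theorem 1, treats histograms whose weights come from a kernel estimate of the selection probability. We know of no other proof of it.

The histogram and the kernel estimate are both ratios. HM analyze the two numerators and the two denominators separately. In doing so they quote the complete-data exponential inequality, and also a lemma on kernel bias for which they refer to Mojirsheibani (2012). We keep each ratio intact. The histogram solves a linear equation in each cell, so one union bound controls it for all weights at once. A deviation of the kernel estimate forces a sum with negative mean to be nonnegative, so one Chernoff bound controls it. The only outside tools are Hoeffding's inequality and elementary approximation in $L_1$.

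These devices are classical. Union bounds over sets of cells appear, for example, in Lugosi and Nobel (1996). Treating kernel bias in $L_1$ without smoothness follows Devroye and Györfi (1985, Ch. 2). For least squares we use the "basic inequality" method described by van de Geer (2000).

We do not prove Theorem 1 of HM under its printed hypotheses alone, because it fails under them. Section 2 identifies what their proof additionally uses and states our results. Section 3 treats classification. Section 4 gives sufficient conditions for positivity, and the counterexample. Section 5 contains the proofs.

## 2 Main results

### 2.1 Weighted histogram estimates

Let $(\mathbf X,Y)$ take values in $\mathbb R^s\times[-L,L]$. Let $\mu$ be the law of $\mathbf X$, put $m(\mathbf x)=E[Y\mid\mathbf X=\mathbf x]$, and write $\|\cdot\|_\mu$ for the $L_1(\mu)$ norm. Partition $\mathbb R^s$ into the cubes $\prod_i[k_ib_n,(k_i+1)b_n)$, $k_i\in\mathbb Z$, and let $A_n(\mathbf x)$ be the cube containing $\mathbf x$. For a sample of size $n$ and weights $v\in[0,\infty)^n$, define

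$$m_v(\mathbf x)=\frac{\sum_j v_jY_j\,I\{\mathbf X_j\in A_n(\mathbf x)\}}{\sum_j v_j\,I\{\mathbf X_j\in A_n(\mathbf x)\}},\tag{1}$$

where $0/0=0$ throughout. Since $\|m_v-m\|_\mu\le 2L$, we consider only deviations $0<\epsilon\le2L$.

### 2.2 Missing covariates

Write $\mathbf X=(\mathbf U,\mathbf V)\in\mathbb R^d\times\mathbb R^p$, with $s=d+p$. The vector $\mathbf Z=(\mathbf U,Y)$ is always observed, and $\delta\in\{0,1\}$ indicates whether $\mathbf V$ is. The triples $(\mathbf X_j,Y_j,\delta_j)$, $1\le j\le n$, are independent copies of $(\mathbf X,Y,\delta)$. We assume missingness at random, that is, $P\{\delta=1\mid\mathbf X,Y\}=\pi(\mathbf Z)$. The ideal weight $w=\delta/\pi(\mathbf Z)$ then satisfies

$$E[w\mid\mathbf X,Y]=1.\tag{2}$$

Put $w_j=\delta_j/\pi(\mathbf Z_j)$.

### 2.3 Histograms with estimated weights

#### 2.3.1 The kernel estimator of the selection probability

Let $Y$ be discrete, and put

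$$\widehat\pi_j=\frac{\sum_{k\ne j}\delta_k\,I\{Y_k=Y_j\}\,\mathcal K((\mathbf U_k-\mathbf U_j)/h_n)}{\sum_{k\ne j}I\{Y_k=Y_j\}\,\mathcal K((\mathbf U_k-\mathbf U_j)/h_n)}.\tag{3}$$

The estimator $\widehat m_n$ of HM is (1) with $v_j=\delta_j/\widehat\pi_j$. If $\widehat\pi_j=0$ we take $v_j=0$; any other nonnegative value would do. Their conditions are as follows.

- **(A1)** $b_n\to0$ and $nb_n^s\to\infty$.
- **(A2)** $\pi_{\min}:=\inf\pi>0$.
- **(A3)** $\mathcal K$ is a probability density with finite first moments and $\kappa:=\sup\mathcal K<\infty$. Also $h_n\to0$ and $nh_n^d\to\infty$.
- **(A4)** $\mathbf U$ has a compactly supported density $f$. On its support, $f$ is bounded and at least $f_{\min}>0$. In the interior, $f$ has bounded first partial derivatives.
- **(A5)** $\pi$ has bounded first partial derivatives in $\mathbf u$ on that support.

Their Theorem 1 asserts that, for every $\epsilon>0$ and all large $n$,

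$$P\{\|\widehat m_n-m\|_\mu>\epsilon\}\le 6e^{-c_1n\epsilon^2}+16ne^{-c_2nh_n^d}+8ne^{-c_3nh_n^d\epsilon^2},\tag{4}$$

with positive constants independent of $n$ and $\epsilon$.

Let $\lambda$ be the product of Lebesgue measure on $\mathbb R^d$ and counting measure on the values of $Y$. Then $\mathbf Z$ has $\lambda$-density $g(\mathbf u,y)=p_yf_y(\mathbf u)$, where $p_y=P\{Y=y\}$ and $f_y$ is the density of $\mathbf U$ given $Y=y$. Define

$$\Lambda=\lambda\{g>0\},\qquad r_n(\mathbf u,y)=h_n^{-d}E\big[I\{Y=y\}\,\mathcal K((\mathbf U-\mathbf u)/h_n)\big].$$

The proof in HM uses two facts beyond (A1)–(A5):

$$p_{\min}:=\inf_yp_y>0,\qquad r_n(\mathbf Z)\ge p_{\min}f_{\min}-O(h_n)\quad\text{a.s.}\tag{5}$$

The first enters their constants. The second is a consequence of their Lemma 3 with $\delta\equiv1$, which claims that $r_n$ is within $O(h_n)$ of $p_yf(\mathbf u)$. That lemma is incorrect, since the $L_1$ limit of $r_n$ is $p_yf_y(\mathbf u)$.

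In place of (A4), (A5) and (5), we assume only that $\Lambda<\infty$ and the following condition.

- **(B)** For each $t\in(0,1)$ there are a number $\rho(t)>0$ and an open set $G\subset\mathbb R^d$ with $P\{\mathbf U\notin G\}<t$ such that, for all large $n$, $r_n(\mathbf Z)\ge\rho(t)$ a.s. on $\{\mathbf U\in G\}$.

Under (A4) and (5), $Y$ takes finitely many values, so $\Lambda<\infty$, and (B) holds with $G=\mathbb R^d$ and the constant $\rho=p_{\min}f_{\min}/2$.

**Theorem 1** *Suppose that (A1)–(A3) hold and $\Lambda<\infty$.*

*(i) Under (B), there are constants $c_1,c>0$, independent of $n$ and $\epsilon$, such that for every $\epsilon\in(0,2L]$ and all large $n$,*

$$P\{\|\widehat m_n-m\|_\mu>\epsilon\}\le 2e^{-c_1n\epsilon^2}+2n\exp\Big(-c\,nh_n^d\min\Big\{\epsilon^2,\ \rho\Big(\frac{\epsilon}{12L}\Big)\Big\}\Big).\tag{6}$$

*In particular, (4) holds if $\rho$ is constant, and more generally if $\inf_t\rho(t)/t^2>0$.*

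*(ii) Fix $\tau\in(0,\pi_{\min}]$ and replace $\widehat\pi_j$ by $\max\{\widehat\pi_j,\tau\}$. Then (6) holds without (B), with $\epsilon^2$ in place of the minimum. Hence so does (4).*

**Remark 1** Bounds in $L_q$, $1\le q<\infty$, follow from $|\widehat m_n-m|^q\le(2L)^{q-1}|\widehat m_n-m|$. If $\mathbf Z$ has a Lebesgue density and (3) is replaced by a kernel estimate in all $d+1$ coordinates, the same proof applies with Lebesgue measure for $\lambda$, the corresponding $r_n$, and $h_n^{d+1}$ for $h_n^d$.

#### 2.3.2 The least-squares estimator of the selection probability

Here $Y$ need not be discrete. Suppose that $\pi$ lies in a known class $\mathscr P$ of functions with values in $[\pi_{\min},1]$. Let $\widehat\pi_{\rm LS}$ minimize $\sum_j(\delta_j-\psi(\mathbf Z_j))^2$ over $\psi\in\mathscr P$, and let $\widehat m_{\rm LS}$ be (1) with $v_j=\delta_j/\widehat\pi_{\rm LS}(\mathbf Z_j)$.

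Let $\mathcal N_n(a)$ be the least size of a family of $[\pi_{\min},1]$-valued functions that approximates every member of $\mathscr P$ to within $a$ in the empirical $L_1$ norm on $\mathbf Z_1,\dots,\mathbf Z_n$. As in HM, these objects are taken to exist and be measurable.

**Theorem 2** *Suppose that (A1) and (A2) hold, and put $a=\pi_{\min}^4/(1024L^2)$. For every $\epsilon\in(0,2L]$ and all large $n$,*

$$P\{\|\widehat m_{\rm LS}-m\|_\mu>\epsilon\}\le e^{-an\epsilon^2}+E\big[\mathcal N_n(a\epsilon^2)\big]\,e^{-an\epsilon^2/2}.$$

**Remark 2** This implies Theorem 2 of HM as printed. Their statement has $n\epsilon^2$ in its last exponent, although their proof yields only $n\epsilon^4$.

## 3 Applications to classification

Let $Y\in\{1,\dots,M\}$ and $P_k(\mathbf x)=P\{Y=k\mid\mathbf X=\mathbf x\}$. Define $\widehat P_k$ by replacing the response $Y_j$ in (1) with $I\{Y_j=k\}$, keeping the weights. Let $\widehat\Psi_n(\mathbf x)$ maximize $\widehat P_k(\mathbf x)$ over $k$. Write $L_n$ for its error probability given the data, and $L^*$ for the Bayes error.

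**Theorem 3** *We have $L_n\to L^*$ almost surely in each of these cases:*

*(i) the weights and assumptions are those of either part of Theorem 1, and $nh_n^d/\log n\to\infty$;*

*(ii) they are those of Theorem 2, and $n^{-1}\log E\mathcal N_n(a)\to0$ for every $a>0$.*

## 4 Examples

Neither example is needed for the proofs of the theorems. Both are verified at the end of Section 5.

**Example (A)** *[Distributions that satisfy (B).]* Let $G_\rho$ be the union of the open balls on which each function $g(\cdot,y)$ is either identically zero or everywhere at least $2\rho$. If $P\{\mathbf U\notin G_{\rho(t)}\}<t$ for all $t\in(0,1)$, then (B) holds for every kernel.

Thus $\rho$ can be taken constant if there are finitely many classes, each $f_y$ is bounded away from zero on its support, and these supports have Lebesgue-null boundaries. Class densities may also tend to zero. If $U$ is uniform on $[0,1]$ and $Y$ is binary with $P\{Y=1\mid U\}=U$, then $\rho(t)=t/5$ works. In this case (4) holds although (5) fails.

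**Example (B)** *[Conditions (A1)–(A5) do not imply (4).]* Let $M_1=10$ and $M_{k+1}=M_k^2$. Divide $[0,1)$ into $M_k$ equal intervals, and let $S_k$ be the union of their central subintervals of length $M_k^{-3}$. Put $S=\bigcup_kS_k$. With $d=p=1$, take

$$U\sim\text{Uniform}[0,1],\qquad V=0,\qquad Y=I\{U\in S\},\qquad \pi(u,0)=1,\qquad\pi(u,1)=\tfrac12,$$

$$\mathcal K(u)\propto e^{-u^2},\qquad b_n=n^{-1/3},\qquad h_n=n^{-1/2}.$$

Conditions (A1)–(A5) hold, and the right side of (4) tends to zero. However,

$$P\{\|\widehat m_n-m\|_\mu>0.05\}\ge0.02\quad\text{for }n=M_k^3\text{ and all large }k.\tag{7}$$

The classifier is also inconsistent here, so Theorem 3 of HM needs an additional hypothesis as well. The example shows that some addition is unavoidable. We do not claim that (B) is the weakest possible one.

## 5 Proofs

For a function $F$ of one observation, $PF$ denotes its expectation and $P_nF$ its sample mean. We use the inequality of Hoeffding (1963): if $\xi_1,\dots,\xi_n$ are independent and $\xi_j$ lies in an interval of length $l_j$, then for $a>0$,

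$$P\Big\{\sum_j(\xi_j-E\xi_j)\ge a\Big\}\le\exp\Big(-2a^2\Big/\sum_jl_j^2\Big).$$

We begin with two lemmas, one for each ratio.

**Lemma 1** *Assume (A1) and (A2). Let $t>0$, and let $G$ be open with $P\{\mathbf U\notin G\}<t$. For all large $n$, with probability at least $1-e^{-n\pi_{\min}^2t^2/4}$,*

$$\|m_v-m\|_\mu\le2L\Big(3t+\frac1n\sum_{j:\,\mathbf U_j\in G}|v_j-w_j|\Big)\quad\text{for all }v\in[0,\infty)^n.\tag{8}$$

PROOF OF LEMMA 1

Fix a compact set $C\subset G\times\mathbb R^p$ with $\mu(C)>1-t$, and let $A_1,\dots,A_N$ be the cells that meet $C$. By (A1), $N=O(b_n^{-s})=o(n)$, and for large $n$ these cells lie in $G\times\mathbb R^p$.

Let $\overline m$ be the function obtained by averaging $m$ over each cell with respect to $\mu$. Then $\|\overline m-m\|_\mu\to0$. Indeed, this is clear for bounded uniformly continuous functions, these are dense in $L_1(\mu)$, and averaging is a contraction.

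For $|a|\le L$ put $F_{i,a}=w\,(Y-a)\,I\{\mathbf X\in A_i\}$. By (2), $PF_{i,a}=\int_{A_i}(m-a)\,d\mu$. Let $a_i\in[-L,L]$ be the value of $m_v$ on $A_i$. For large $n$,

$$\|m_v-m\|_\mu\le\|\overline m-m\|_\mu+2L\mu(C^c)+\sum_i|PF_{i,a_i}|\le4Lt+\sum_i|P_nF_{i,a_i}|+D,$$

where $D=\sum_i\max_{|a|\le L}|(P_n-P)F_{i,a}|$ does not depend on $v$.

By (1), $\sum_jv_j(Y_j-a_i)I\{\mathbf X_j\in A_i\}=0$, even if the cell has total weight zero. Therefore

$$\sum_i|P_nF_{i,a_i}|=\sum_i\Big|\frac1n\sum_j(w_j-v_j)(Y_j-a_i)I\{\mathbf X_j\in A_i\}\Big|\le\frac{2L}n\sum_{j:\,\mathbf U_j\in G}|v_j-w_j|.$$

Since $F_{i,a}$ is affine in $a$, each maximum in $D$ is attained at $a=\pm L$. So $D$ is the maximum of $(P_n-P)F$ over the $4^N$ functions $F=\sum_i\pm F_{i,\pm L}$. The cells are disjoint, so $|F|\le2L/\pi_{\min}$. Hoeffding's inequality and $N=o(n)$ give, for large $n$,

$$P\{D>2Lt\}\le4^Ne^{-n\pi_{\min}^2t^2/2}\le e^{-n\pi_{\min}^2t^2/4}.\qquad\square$$

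For the second lemma, define

$$q_n(\mathbf u,y)=h_n^{-d}E\big[\delta\,I\{Y=y\}\,\mathcal K((\mathbf U-\mathbf u)/h_n)\big],\qquad\pi_n=q_n/r_n.$$

Where $r_n>0$, the function $\pi_n$ is a weighted average of $\pi$, so $\pi_{\min}\le\pi_n\le1$.

**Lemma 2** *For $n\ge2$, $\eta>0$ and each $j$,*

$$P\Big\{\sqrt{r_n(\mathbf Z_j)}\;\big|\widehat\pi_j-\pi_n(\mathbf Z_j)\big|>\eta\Big\}\le2e^{-nh_n^d\eta^2/(32\kappa)}.$$

PROOF OF LEMMA 2

Condition on $\mathbf Z_j=\mathbf z=(\mathbf u,y)$. The event is empty unless $r_n(\mathbf z)>0$ and $\theta:=\eta/\sqrt{r_n(\mathbf z)}<1$, so assume both. For $k\ne j$ let

$$K_k=\kappa^{-1}I\{Y_k=y\}\,\mathcal K((\mathbf U_k-\mathbf u)/h_n)\in[0,1],\qquad\alpha=EK_k=h_n^dr_n(\mathbf z)/\kappa.$$

If $|\widehat\pi_j-\pi_n(\mathbf z)|>\theta$, then $\sum_{k\ne j}T_k\ge0$ for one of the two choices of sign in

$$T_k=\big(\pm(\delta_k-\pi_n(\mathbf z))-\theta\big)K_k.$$

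This includes the case where every $K_k$ vanishes. For either sign the $T_k$ are i.i.d., with $|T_k|\le2$, $ET_k=-\theta\alpha$ and $ET_k^2\le4\alpha$. Since $e^a\le1+a+a^2$ for $|a|\le1$,

$$P\Big\{\sum_{k\ne j}T_k\ge0\Big\}\le\big(Ee^{\theta T_k/8}\big)^{n-1}\le\Big(1-\frac{\theta^2\alpha}{16}\Big)^{n-1}\le e^{-n\theta^2\alpha/32}.$$

Finally, $\theta^2\alpha=h_n^d\eta^2/\kappa$ for every $\mathbf z$. $\square$

PROOF OF THEOREM 1

(i) Put $t=\epsilon/(12L)$, take $G$ and $\rho=\rho(t)$ from (B), and set

$$\tau=\frac{\pi_{\min}}2,\qquad\eta=\min\Big\{\tau\sqrt\rho,\ \frac{\tau^2t}{\sqrt\Lambda}\Big\},\qquad\phi_n=\min\Big\{1,\ |\pi_n-\pi|+\frac\eta{\sqrt{r_n}}\Big\},$$

with $\phi_n=1$ where $r_n=0$.

We have $r_n(\mathbf u,y)=\int g(\mathbf u+h_n\mathbf u',y)\mathcal K(\mathbf u')\,d\mathbf u'$, and $q_n$ is given by the same formula with $\pi g$ in place of $g$. Hence $\int r_n\,d\lambda=1$. By continuity of translation in $L_1$ and dominated convergence, $r_n\to g$ and $q_n\to\pi g$ in $L_1(\lambda)$. With the Cauchy–Schwarz inequality, this gives

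$$E\phi_n(\mathbf Z)\le\int|g-r_n|\,d\lambda+\int|q_n-\pi r_n|\,d\lambda+\eta\int_{\{g>0\}}\sqrt{r_n}\,d\lambda\le o(1)+\eta\sqrt\Lambda,$$

which is at most $2\tau^2t$ for large $n$.

Apply Lemma 1, Hoeffding's inequality for the deterministic function $\phi_n$, and Lemma 2. Outside an event of probability at most

$$e^{-n\pi_{\min}^2t^2/4}+e^{-2n\tau^4t^2}+2ne^{-nh_n^d\eta^2/(32\kappa)},\tag{9}$$

we have (8), the bound $P_n\phi_n\le3\tau^2t$, and

$$\sqrt{r_n(\mathbf Z_j)}\;|\widehat\pi_j-\pi_n(\mathbf Z_j)|\le\eta\quad\text{for all }j.$$

The last inequality gives $|\widehat\pi_j-\pi(\mathbf Z_j)|\le\phi_n(\mathbf Z_j)$. When $\mathbf U_j\in G$, it also gives $\widehat\pi_j\ge\pi_{\min}-\eta/\sqrt\rho\ge\tau$, and so

$$|\delta_j/\widehat\pi_j-w_j|\le\phi_n(\mathbf Z_j)/\tau^2.$$

By (8), $\|\widehat m_n-m\|_\mu\le2L(3t+3t)=\epsilon$. Substituting the values of $t$ and $\eta$ in (9) yields (6).

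(ii) Repeat the argument with the given $\tau$, with $G=\mathbb R^d$, and with $\eta=\tau^2t/\sqrt\Lambda$. Condition (B) served only to ensure $\widehat\pi_j\ge\tau$. The truncated estimate is at least $\tau$ by definition, and it is no farther from $\pi(\mathbf Z_j)$ than $\widehat\pi_j$ is. $\square$

PROOF OF THEOREM 2

Put $t=\epsilon/(8L)$ and $\theta=\pi_{\min}^2t<1$, so that $\theta^2/16=a\epsilon^2$. In this proof $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L_1(P_n)$ and $L_2(P_n)$. If (8) holds with $G=\mathbb R^d$ and $\|\widehat\pi_{\rm LS}-\pi\|_1\le\theta$, then

$$\|\widehat m_{\rm LS}-m\|_\mu\le2L(3t+\theta/\pi_{\min}^2)=\epsilon.$$

By Lemma 1, (8) fails with probability at most $e^{-an\epsilon^2}$.

Now condition on $\mathbf Z_1,\dots,\mathbf Z_n$ and fix a minimal $\theta^2/16$-cover of $\mathscr P$. Suppose that $\|\widehat\pi_{\rm LS}-\pi\|_1>\theta$. The member $\psi$ of the cover nearest to $\widehat\pi_{\rm LS}$ then satisfies $R:=\|\psi-\pi\|_2\ge\theta/2$. Since $\widehat\pi_{\rm LS}$ is a minimizer,

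$$\|\delta-\psi\|_2^2\le\|\delta-\widehat\pi_{\rm LS}\|_2^2+2\|\psi-\widehat\pi_{\rm LS}\|_1\le\|\delta-\pi\|_2^2+R^2/2.$$

Expanding the left side gives $P_n[(\delta-\pi)(\psi-\pi)]\ge R^2/4$. For each fixed $\psi$ with $R\ge\theta/2$, Hoeffding's inequality bounds the conditional probability of this by $e^{-nR^2/8}\le e^{-an\epsilon^2/2}$. Sum over the cover and take expectations. $\square$

PROOF OF THEOREM 3

The proofs above apply unchanged to the response $I\{Y=k\}$, with $L=1$. In both cases the bounds are summable in $n$, so $\|\widehat P_k-P_k\|_\mu\to0$ almost surely by the Borel–Cantelli lemma. Since $\widehat\Psi_n$ maximizes $\widehat P_k$, we have $\max_kP_k-P_{\widehat\Psi_n}\le\sum_k|\widehat P_k-P_k|$ pointwise. Integrating gives $0\le L_n-L^*\le\sum_k\|\widehat P_k-P_k\|_\mu$. $\square$

VERIFICATION OF EXAMPLE (A)

Write $\rho=\rho(t)$. Choose an open set $G$ with compact closure in $G_\rho$ and $P\{\mathbf U\notin G\}<t\}$. By compactness there is an $a>0$ such that every ball of radius $a$ centered in $G$ lies in one of the balls defining $G_\rho$. Since $g(\mathbf Z)>0$ a.s., on $\{\mathbf U\in G\}$ we have, for large $n$,

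$$r_n(\mathbf Z)\ge2\rho\int_{|\mathbf u|<a/h_n}\mathcal K(\mathbf u)\,d\mathbf u\ge\rho\quad\text{a.s.}\qquad\square$$

VERIFICATION OF EXAMPLE (B)

Write $|\cdot|$ for Lebesgue measure. Then $\int m\,d\mu=|S|\le\sigma:=\sum_kM_k^{-2}<0.011$.

Let $n=M_k^3$. The cells of positive measure correspond to the $M_k$ intervals of length $b_n=1/M_k$ in $[0,1)$. Call such an interval *clean* if it misses $S_1\cup\dots\cup S_{k-1}$. That union consists of at most $2\sqrt{M_k}$ intervals of total length at most $\sigma$. The clean intervals therefore have total length at least $1-\sigma-4/\sqrt{M_k}$.

Fix a clean interval $J$. Its central part $J\cap S_k$ has length $1/n$, and

$$1/n\le|J\cap S|\le1/n+2M_k^{-4}=(1+o(1))/n.$$

Let $E_J$ be the event that exactly two observations fall in $J\cap S$, both lie in the central part, and exactly one is complete. Uniformly in $J$,

$$P(E_J)=n(n-1)\Big(\frac1{2n}\Big)^2(1-|J\cap S|)^{n-2}\longrightarrow\frac1{4e}.$$

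Let $E_0$ be the event that each class has at least two complete observations, so $P(E_0)\to1$. On $E_0$ every $\widehat\pi_j$ is positive, and every observation of class 0 has weight 1.

On $E_0\cap E_J$, consider (3) at the complete observation in $J\cap S$. Its incomplete neighbor is within distance $1/n\le h_n$, so the denominator is at least $\mathcal K(1)$. Every other observation of class 1 lies outside $J$, at distance at least $b_n/3$, so the numerator is at most $n\mathcal K(b_n/(3h_n))$. Its weight is therefore at least $n^{-1}\exp(n^{1/3}/9-1)$, which exceeds $n^2$ for large $k$. Hence $\widehat m_n\ge1-1/n$ on this cell.

Summing over the clean intervals gives

$$\liminf_{k\to\infty}E\|\widehat m_n-m\|_\mu\ge\frac{1-\sigma}{4e}-\sigma>0.07.$$

Since $\|\widehat m_n-m\|_\mu\le1$, (7) follows. The classifier predicts 1 on the same cells, so also $\liminf_kEL_n>0.07$, whereas $L^*=0$. $\square$
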